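# Discovering bursts in pure noise: limit laws for the optimized model parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's burst model explains the delays between events with a base rate β, which can be multiplied repeatedly by a change rate α at a price of γ log n per step. Tatti proposed choosing β and α by optimizing the score, and showed that this uncovers bursts that the original method misses. We ask what the optimized model uncovers when there are no bursts, that is, when the events form a homogeneous Poisson process.

We answer this for every γ > 0. The customary value γ = 1 is critical, and above it nothing is reported. At γ = 1 with α given, the number of false bursts has a Poisson limit. If α is also optimized, false bursts appear with probability tending to one, their number is asymptotic to 0.40√(log log n), and α converges to a universal constant, approximately 11.95. For γ < 1 with at least three levels, α converges to a different constant, approximately 7.55. In this regime the fitted base rate is inconsistent, and almost the whole sequence is declared a burst.

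## 1 Introduction

A burst is a period in which events arrive faster than usual, and finding such periods is a standard task in mining event streams. In the model of Kleinberg [10], the delays between events are exponential with rate $\beta\alpha^\ell$. The level $\ell$ may vary between $0$ and $k$, and each step up costs $\gamma\log n$, where $n$ is the number of delays. Kleinberg sets $\beta$ to the average rate and leaves $\alpha$ to the user. Tatti [14] optimizes $\beta$, or both $\alpha$ and $\beta$, together with the levels.

A model that has more freedom to fit real bursts also has more freedom to fit noise. To interpret its output, we should know what it returns for a stream whose rate never changes. How many bursts are reported? Is the true rate recovered? And which $\alpha$ is selected, when there is no true value to estimate?

One might expect the fitted $\alpha$ to tend to 1, to diverge, or to remain random. We show that for every $\gamma\le1$ it converges to one of two explicit constants. We also determine the number of false bursts and the level at which the bulk of the stream is placed. Table 1 summarizes the results.

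**Table 1.** Output on a homogeneous Poisson stream as $n\to\infty$. Here $N$ is the number of bursts, and $h$ is the level at which almost all time is spent. The functions $K_1$ and $K_2$ are given in Section 3. Decimals are rounded.

| Penalty | $\beta$ optimized | $\alpha$ and $\beta$ optimized | Level |
|---|---|---|---|
| $\gamma>1$ | $N=0$ | $N=0$ | $h=0$ |
| $\gamma=1$ | $N\Rightarrow\mathrm{Poisson}(K_1(\alpha))$ | $\alpha\to11.95$, $N\sim0.40\sqrt{\log\log n}$ | $h=0$ |
| $\gamma<1$, $k=1$ | $N\sim K_1(\alpha)n^{1-\gamma}$ | $\alpha\to11.95$, $N\sim0.321\,n^{1-\gamma}$ | $h=0$ |
| $\gamma<1$, $k\ge2$ | $N\sim K_2(\alpha)n^{1-\gamma}$ | $\alpha\to7.55$, $N\sim0.391\,n^{1-\gamma}$ | $0<h<k$ |

With two levels and fixed rates, false bursts are high excursions of a random walk, and these are well understood [5, 8]. The difficulty here is that the rates are selected from the same data, over an unbounded range, and are shared by all bursts. At $\gamma=1$, the limit of $\alpha$ is decided only by the second-order term of the optimal improvement in score.

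We recall the model in Section 2 and state the question in Section 3. Sections 4 and 5 treat $\gamma<1$ and $\gamma\ge1$. Section 6 discusses related work, and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Let $s_1,\ldots,s_n$ be positive delays with average $\mu$. A *level sequence* $L=\ell_1,\ldots,\ell_n$ consists of integers $0\le\ell_i\le k$, and we set $\ell_0=0$. A *burst* is a maximal interval on which $\ell_i\ge j$, counted separately for each $j\ge1$. The number of bursts is therefore
$$N=\sum_{i=1}^n\max(\ell_i-\ell_{i-1},0).$$
For $\alpha\ge1$ and $\beta>0$, the score is the penalized negative log-likelihood
$$q(L;\alpha,\beta)=\sum_{i=1}^n\left(\beta\alpha^{\ell_i}s_i-\log(\beta\alpha^{\ell_i})\right)+cN,\qquad c=\gamma\log n .$$

We use the names from [14] for three ways of minimizing it.

- **ExpMean**, Kleinberg's method, is given $\alpha>1$, sets $\beta=1/\mu$, and optimizes $L$.
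- **Exp(α)** is given $\alpha>1$ and optimizes $L$ and $\beta$.
- **Exp** optimizes $L$, $\alpha$ and $\beta$.

A *solution* always means an exact minimizer, with ties broken arbitrarily.

## 3 Problem definition

**Problem 3.1.** *Fix $k\ge1$ and $\gamma>0$, and let the delays be independent and exponential with a common rate $\lambda$. Determine the behavior of the solutions to Exp(α) and Exp as $n\to\infty$.*

We assume this setting from now on. Limits of random variables are in probability unless stated otherwise, and *whp* means with probability tending to one.

The *ground level* $h$ is the level whose rate $\beta\alpha^h$ is closest to $\lambda$ on a logarithmic scale. If $N=0$, we set $h=0$. Our first result shows that this level describes almost the whole stream. The proof is in Appendix B.

**Proposition 3.1.** *For each of the three methods, $\beta\alpha^h\to\lambda$, and the share of the total time $\sum_i s_i$ spent outside level $h$ tends to $0$.*

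The base rate is thus correct if $h=0$, which holds whp for ExpMean. If $h\ge1$, almost all of the stream is labelled as bursty.

The remaining results are stated in terms of
$$K_+(\alpha)=\frac{(\alpha-1-\log\alpha)^2}{\alpha(\alpha\log\alpha-\alpha+1)},\qquad K_-(\alpha)=\frac{\alpha-1-\log\alpha}{\alpha^2}.$$
The first function measures how often noise imitates a period that is $\alpha$ times faster than normal. The second does the same for a period that is $\alpha$ times slower, which we call a *lull*. Write $K_1=K_+$ and $K_2=K_++K_-$. Both tend to $0$ as $\alpha\to1$ and as $\alpha\to\infty$.

**Proposition 3.2.** *The functions $K_1$ and $K_2$ have unique maximizers $\alpha_1$ and $\alpha_2$ in $(1,\infty)$. With $a=\log\alpha$, these are the unique roots in $(1,\infty)$ of*
$$\alpha^2=(2a^2-a+2)\alpha+a-1\qquad\text{and}\qquad\alpha^3=(a+1)^2\alpha^2+(1-3a^2)\alpha-2a-1,$$
*respectively. Moreover, $K_-<K_+$ and $K_-(\alpha)\le\min(1/4,1/\alpha)$.*

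The proof is in Appendix C. Numerically,
$$\alpha_1\approx11.95,\qquad K_1(\alpha_1)\approx0.321,\qquad\alpha_2\approx7.55,\qquad K_2(\alpha_2)\approx0.391 .$$

## 4 False bursts for γ < 1

### 4.1 Counting the bursts

With a small penalty, noise contains polynomially many profitable bursts and lulls. ExpMean cannot use the lulls, because its lowest rate is the average rate. Once $\beta$ is free and three levels are available, the model can pay a single penalty to move the whole stream up one level. It can then use both.

**Proposition 4.1.** *Let $\gamma<1$ and $j=\min(k,2)$. For Exp(α), let $\bar\alpha$ be the given change rate. For Exp, let $\bar\alpha=\alpha_j$. Then*
$$\alpha\to\bar\alpha\qquad\text{and}\qquad N/n^{1-\gamma}\to K_j(\bar\alpha).$$
*If $k=1$, then whp $h=0$. If $k\ge2$, then whp $0<h<k$.*

The proof is in Appendix D.

### 4.2 Locating the base rate

Additional levels can be spent on deeper lulls or on higher bursts. For $i\ge1$, define $\bar\sigma_i$ and $\bar\sigma_{-i}$ as the positive solutions $\sigma$ of
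$$\frac{\bar\alpha^{\sigma}-1}{\sigma}=(\bar\alpha-1)\bar\alpha^{\,i-1}\qquad\text{and}\qquad\frac{1-\bar\alpha^{-\sigma}}{\sigma}=(\bar\alpha-1)\bar\alpha^{-i},$$
respectively.

**Proposition 4.2.** *In the setting of Proposition 4.1, let $k\ge2$. Assume that $\bar\sigma_{-i}\ne\min(1/\gamma,\bar\sigma_{k-i+1})$ for $i=1,\ldots,k$. Then whp*
$$h=\left|\{1\le i\le k:\ \bar\sigma_{-i}<\min(1/\gamma,\bar\sigma_{k-i+1})\}\right| .$$
*If $k=2$ or $\gamma\ge1/3$, the assumption holds, whp $h=1$, and $\beta\to\lambda/\bar\alpha$.*

The proof is in Appendix E.

**Example 4.1.** Take $k=4$ and $\gamma=1/2$. With $\alpha=2$, Exp(α) reports about $0.199\sqrt n$ bursts, and its base rate tends to half of the true rate. Exp reports about $0.391\sqrt n$ bursts, and its base rate tends to about 13% of the true rate. Both place almost the entire stream on level 1.

## 5 False bursts for γ ≥ 1

Above the critical penalty, optimizing the parameters creates no false bursts. The proofs for this section are in Appendices F–I.

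**Proposition 5.1.** *If $\gamma>1$, then whp $N=0$ for all three methods.*

The remaining case is $\gamma=1$, the value used throughout the experiments in [14].

### 5.1 Analyzing Exp(α)

**Proposition 5.2.** *Let $\gamma=1$. For both ExpMean and Exp(α), whp $h=0$, and $N$ converges in distribution to a Poisson variable with mean $K_1(\alpha)$.*

At this penalty, optimizing $\beta$ therefore adds no false alarms in the limit. For $\alpha=2$, both methods report a burst with limiting probability $1-e^{-K_1(2)}\approx0.115$.

### 5.2 Analyzing Exp

For every fixed $\alpha$, the limiting probability of a false alarm is below $0.28$. Optimizing $\alpha$ raises it to 1.

**Proposition 5.3.** *Let $\gamma=1$. Whp the solution to Exp has $h=0$ and uses only the levels $0$ and $1$. Moreover,*
$$\alpha\to\alpha_1\qquad\text{and}\qquad\frac{N}{\sqrt{\log\log n}}\to\sqrt{K_1(\alpha_1)/2}.$$
*Its score is lower than the best score without bursts by*
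$$\tfrac12\log\log n+\left(\sqrt{2K_1(\alpha_1)}+o_P(1)\right)\sqrt{\log\log n}.$$

The idea behind the proof is as follows. For a fixed $\alpha$, the improvement in score is roughly a sum of $\mathrm{Poisson}(K)$ standard exponential variables, where $K=K_1(\alpha)$. Such a sum exceeds a large $y$ with probability about $\exp(-y+2\sqrt{Ky})$, and it then has about $\sqrt{Ky}$ terms. Varying $\alpha$ gives about $\sqrt{\log n}$ nearly independent attempts, so the best attempt reaches $y\approx\frac12\log\log n$. The factor $\exp(2\sqrt{Ky})$ forces this attempt to occur where $K$ is largest.

### 5.3 Correcting the penalty

A second-order term in the penalty removes the false bursts.

**Proposition 5.4.** *Solve Exp with $c=\log n+\xi\log\log n$. If $\xi>1/2$, then whp $N=0$. If $\xi<1/2$, then whp $N\ge1$.*

## 6 Related work

**Discovering bursts.** The model is due to Kleinberg [10]. Tatti [14] introduced Exp(α) and Exp, gave algorithms for them, and evaluated them on planted bursts and real data. We know of no earlier analysis of their solutions on noise.

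**High-scoring segments and queues.** Iglehart [5] and Karlin and Dembo [8] describe the high excursions of a fixed random walk with negative drift. For two levels and a known base rate, the Poisson law in Proposition 5.2 is essentially theirs. Loss rates of large finite buffers were studied by Pihlsgård [12]. The fixed-parameter estimates in Lemmas A.4–A.6 belong to this classical theory [1], and we derive them because we need uniformity in $\alpha$. Lemma A.1 is a discrete form of the link between truncated variation and two-sided reflection [11].

**Scan statistics.** Siegmund and Venkatraman [13] found the limit law of the best single interval in Gaussian noise. On the log-likelihood scale it is centered at $\log n+\frac12\log\log n$, and Proposition 5.4 is the analogue for our model. Kabluchko and Wang [7] treat standardized increments of general light-tailed walks and identify the interval lengths that dominate. These works maximize over one interval. In Proposition 5.3, a growing number of intervals must share one parameter, and this is what makes $\alpha$ converge. Slowly diverging likelihood ratios are also familiar from mixture models [3].

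**Segmentation.** Yao [15] and Zheng, Eckley and Fearnhead [16] prove consistency of penalized segmentation with logarithmic penalties. Proposition 5.1 is in this spirit, whereas our main results describe the solution at and below the critical penalty. Splitting a level sequence into binary layers, as in Lemma D.1, is standard for total variation penalties [4, 9].

## 7 Concluding remarks

We determined what the optimized burst model returns on a stream with no bursts. At $\gamma=1$, optimizing the base rate is asymptotically harmless, while optimizing the change rate requires adding about $\frac12\log\log n$ to the penalty. For $\gamma<1$, neither a large fitted $\alpha$ nor a long stay above level 0 is by itself evidence of burstiness.

The results are asymptotic, and we report no experiments. In particular, $\sqrt{\log\log n}$ grows so slowly that Proposition 5.3 should not be read as a numerical prediction at practical lengths. The results also concern exact minimizers, and a $(1+\epsilon)$-approximation with fixed $\epsilon$ need not share their behavior. Finite-sample calibration and the geometric model of [14] remain open.

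## Appendix A: The two-level problem as a finite buffer

By rescaling time, we assume $\lambda=1$. We allow any deterministic penalty with $c/\log n\to\gamma$. The letter $C$ denotes constants independent of $n$, and $n$ is always large. Write
$$a=\log\alpha,\qquad x=\tfrac12\log\log n,\qquad\Delta=ne^{-c},\qquad\langle u\rangle=\min(u^2,1).$$

For $A\subseteq[n]=\{1,\ldots,n\}$, let $s(A)=\sum_{i\in A}s_i$. Let $r(A)$ be the number of *runs*, that is, maximal intervals, of $A$. The log-likelihood ratio of rate $e^u$ against rate 1 is
$$X_u(A)=u|A|-(e^u-1)s(A).$$
It is concave in $u$ and vanishes at $u=0$. For a single delay,
$$\mathbb E\exp\big((X_u+X_w)/2\big)=1/\cosh((u-w)/2).\tag{1}$$
In particular, $e^{X_u([m])}$ is a martingale of mean 1. Ville's inequality gives
$$\mathbb P\big(\sup\nolimits_m X_u([m])\ge b\big)\le e^{-b}.\tag{2}$$

Put $w_j=\log\beta+ja$ and $v=w_h$. Minimizing the score is the same as maximizing the *gain*
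$$G=s([n])-q=\sum_{j=0}^kX_{w_j}(\{i:\ell_i=j\})-cN .$$
The best gain without bursts is $G_0=\max_uX_u([n])=n(\mu-1-\log\mu)$. It is nonnegative and $O_P(1)$.

Let $G^*(c)$ be the optimal gain. Evaluating a solution for penalty $c$ at penalty $c-t$ gives
$$tN\le G^*(c-t)-G^*(c)\qquad\text{for }t\text{ of either sign}.\tag{3}$$

Our basic object is
$$V(u,b)=\max_{A\subseteq[n]}\big(X_u(A)-b\,r(A)\big),\qquad b>0 .$$
Equivalently, we may maximize over families of disjoint intervals, paying $b$ for each. Concavity gives
$$V(\rho u,\rho b)\ge\rho V(u,b)\qquad(0<\rho\le1).\tag{4}$$

We first identify $V$ with the overflow of a buffer of size $b$.

**Lemma A.1.** *Let $Z_0=0$ and $Z_i'=Z_{i-1}+X_u(\{i\})$, and let $Z_i$ be the point of $[0,b]$ closest to $Z_i'$. Put $O_i^+=\max(Z_i'-b,0)$ and $O_i^-=\max(-Z_i',0)$. Then $V(u,b)=\sum_{i\le n}O_i^+$.*

*Proof.* Let $V_i$ be the optimum on $[i]$. Let $P_i$ be the optimum on $[i]$ when one possibly empty interval ending at $i$ is free of charge. Then
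$$V_i=\max\big(V_{i-1},P_{i-1}+X_u(\{i\})-b\big),\qquad P_i=\max\big(V_i,P_{i-1}+X_u(\{i\})\big).$$
By induction, $P_i-V_i=Z_i$ and $V_i-V_{i-1}=O_i^+$. ∎

Let $\mathcal E$ be the event that $|s([n])-n|\le\sqrt{n\log n}$ and $n^{-2}\le s_i\le n$ for all $i$. Chernoff and union bounds give $\mathbb P(\mathcal E^c)=O(n^{-1/3})$.

**Lemma A.2.** *Let $0<\theta<1$, $\varepsilon=e^{-b}\theta/(1-\theta)$ and $V=V(u,b)$. Then $\mathbb Ee^{\theta V}\le e^{\varepsilon(n+1)}$. If $|u|\le1$, then also*
$$\mathbb E\big[e^{(\theta-\varepsilon)V};\mathcal E\big]\le\exp\big(\varepsilon(2nu^2+\log n+b+1)\big).$$

*Proof.* Let $\phi(z)=1+\varepsilon e^z$. Given the past, $\phi(Z_i')$ has mean $\phi(Z_{i-1})$. For $o\ge0$,
$$\frac{\phi(b+o)}{\phi(b)}=1-\theta+\theta e^o\ge e^{\theta o},\qquad\frac{\phi(0)}{\phi(-o)}\le1+\varepsilon\min(o,1).$$
Hence $\phi(Z_m)\exp\sum_{i\le m}\big(\theta O_i^+-\varepsilon\min(O_i^-,1)\big)$ is a supermartingale, and
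$$\mathbb E\exp\Big(\theta V-\varepsilon\sum_{i\le n}\min(O_i^-,1)\Big)\le1+\varepsilon .$$
The sum is at most $n$, which proves the first claim. It is also at most $\sum_iO_i^-=Z_n+V-X_u([n])$. On $\mathcal E$, for $|u|\le1$,
$$-X_u([n])\le nu^2+2|u|\sqrt{n\log n}\le2nu^2+\log n .$$
This proves the second claim. ∎

To handle all $u$ at once, let $\rho=1-(\log n)^{-2}$. The *mesh* consists of the $O(\log^3n)$ points $\pm n^{-2}\rho^{-j}$, $j\ge0$, that lie in $[-n,n]$. If $n^{-2}\le|u|\le n$, round $u$ towards zero to a mesh point $u'$. By (4) and concavity,
$$V(u,b)\le V(u',\rho b)/\rho,\qquad X_u(A)\le\max(X_{u'}(A),0)/\rho.\tag{5}$$
For all other $u$, on $\mathcal E$ we have $X_u(A)\le1$ for every $A$, and so $V(u,b)=0$ for $b\ge1$. Note that $e^{-\rho b}\sim e^{-b}$ when $b=O(\log n)$.

**Lemma A.3.** *Let $b=\Theta(\log n)$ be deterministic. Whp the following hold for all $u\in\mathbb R$ and all intervals $I\subseteq[n]$.*

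1. *$V(u,b)\le Cne^{-b}\langle u\rangle+Cx$.*
2. *$X_u(I)\le2\log n$. If $I$ contains $1$ or $n$, then $X_u(I)\le Cx$.*
3. *If $u>0$ and $X_u(I)\ge0$, then $|I|\le C(u^{-1}+u^{-2})\log n$.*

*Proof.* At each mesh point, apply Markov's inequality to Lemma A.2 with $\theta=1/2$ and penalty $\rho b$. Also apply (2) from both ends of the sequence. Allow each bound to fail with probability $(\log n)^{-4}$. A union bound and (5) give claim 1 and the second part of claim 2. Claim 1 with $b=\log n$ gives the first part of claim 2. Claim 3 then follows from the identity
$$(e^{u/2}+1)X_{u/2}(I)-X_u(I)=\tfrac u2(e^{u/2}-1)|I| .\qquad∎$$

Next we compute the sharp constants. Extend the delays to an infinite sequence, and write $S_m=X_u([m])$ and $\tau=\min\{m\ge1:S_m\le0\}$. Define
$$\psi_u(b)=\mathbb P\big(\sup_{m\ge0}S_m>b\big),\qquad f_u(b)=e^b\psi_u(b)\le1,\qquad\pi_u(b)=\mathbb P\big(\max_{m<\tau}S_m>b\big).$$

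Let $\tilde{\mathbb P}$ be the law under which the delays have rate $e^u$. Under this law, $S_m=mu-(1-e^{-u})\Gamma_m$, where $\Gamma_m$ is a sum of $m$ standard exponentials. This is also the law of $-X_{-u}([m])$ under $\mathbb P$. If $T$ is the first time that $S_m>b$, a change of measure gives
$$f_u(b)=\tilde{\mathbb E}\,e^{-(S_T-b)}\qquad(u\ne0,\ b\ge0).\tag{6}$$

**Lemma A.4.** *Let $b\ge0$.*

1. *For $u<0$, we have $f_u(b)=\nu(u):=e^u$.*
2. *For $u>0$, we have $f_u(b)\to\nu(u):=(e^u-1-u)/(ue^u-e^u+1)$ as $b\to\infty$, uniformly on compact subsets of $(0,\infty)$.*
3. *For every sufficiently large constant $U$ and all $u\ge U-1$, we have $\int_0^\infty\psi_u(b+y)\,dy\le0.28e^{-b}$. If in addition $b\ge u$, then $f_u(b)\le0.28$.*
4. *For $M\ge2$ and $b>0$, we have $\int_M^{2M}f_u(b)\,du\le4(1+M/b)$.*

*Proof.* (1) The overshoot in (6) is exponential with mean $e^{-u}-1$.

(2) The supremum of $S_m$ is distributed as the stationary waiting time of an M/D/1 queue with service time $u$ and arrival rate $1/(e^u-1)$. The Pollaczek–Khinchine equation [1] states that
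$$\psi_u(b)=\frac1{e^u-1}\int_0^u\psi_u(b-y)\,dy\qquad(b\ge0),\tag{7}$$
where $\psi_u=1$ on negative arguments. Thus $f_u(b)=\mathbb Ef_u(b-D)$, where $D$ has density $e^y/(e^u-1)$ on $(0,u)$. The key renewal theorem gives the limit
$$\frac{\int_0^ue^y(u-y)\,dy}{\int_0^uye^y\,dy}=\nu(u).$$

For uniformity, iterate $f_u(b)=\mathbb Ef_u(b-D)$ until the argument enters $[y,y+u]$, where $y\ge0$. This shows that $f_u$ has the same supremum and infimum on $[y,\infty)$ as on $[y,y+u]$. For $b\in[y,y+u]$, the position after two steps has a density bounded below on $[y-2u/3,\,y-u/3]$. Hence, for $y\ge2u$, the oscillation of $f_u$ on $[y,\infty)$ is at most $1-\eta$ times its oscillation on $[y-2u,\infty)$. The constant $\eta>0$ is uniform on compact sets of $u$.

(3) By the preceding paragraph, to bound $f_u$ on $[u,\infty)$ it suffices to consider $b\in[u,2u]$. There $S_1\le b$, and $\mathbb P(S_m>b)\le\big((mu-b)/(e^u-1)\big)^m/m!$ for $m\ge2$. With $t=2u-b$,
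$$f_u(b)\le\frac{t^2e^{-t}}{2(1-e^{-u})^2}+e^{2u}\sum_{m\ge3}\Big(\frac{eu}{e^u-1}\Big)^m\le2e^{-2}+o(1)\qquad(u\to\infty),$$
and $2e^{-2}<0.28$. For any $b\ge0$, equation (7) now gives
$$\int_0^\infty\psi_u(b+y)\,dy=(e^u-1)\sum_{j\ge1}\psi_u(b+ju)\le0.28e^{-b}.$$

(4) Use the same $\Gamma_m$ for all $u$ in (6). The function $S_m(u)=mu-(1-e^{-u})\Gamma_m$ is convex and vanishes at 0. Therefore $T(u)\le T(M)$ for $u\in[M,2M]$, and $S_m'(u)\ge b/(2M)$ wherever $S_m(u)>b$ in this range. Each $m\le T(M)$ thus contributes at most $2M/b$ to $\int_M^{2M}e^{-(S_T-b)}du$. Wald's identity gives $\tilde{\mathbb E}T(M)\le(b+M)/(M-1)$, and the claim follows. ∎

From now on, fix $U\ge5$ as in claim 3. If $\alpha$ is given, take $U>\log\alpha$. Define $K(u)=K_+(e^u)$ for $u>0$, $K(u)=K_-(e^{-u})$ for $u<0$, and $K(0)=0$. This function is continuous and vanishes at $\pm\infty$.

**Lemma A.5.** *As $b\to\infty$, we have $e^b\pi_u(b)\to K(u)\,\mathbb E\tau$, uniformly on compact subsets of $\mathbb R\setminus\{0\}$.*

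*Proof.* The strong Markov property gives
$$f_u(b)=e^b\pi_u(b)+\mathbb E\big[e^{S_\tau}f_u(b-S_\tau);\ \tau<T\big].$$
We have $S_\tau\le0$ and $\mathbb P(T<\tau)\le e^{-b}$. So Lemma A.4 gives $e^b\pi_u(b)\to\nu(u)(1-\mathbb Ee^{S_\tau})$ uniformly.

A change of measure gives $\mathbb Ee^{S_\tau}=\tilde{\mathbb P}(\tau<\infty)=\psi_{-u}(0)$. The duality of ladder times [1] gives $1/\mathbb E\tau=1-\psi_u(0)$. Finally, (7) and Lemma A.4(1) give
$$(1-\psi_u(0))(1-\psi_{-u}(0))=e^{-|u|}(e^{|u|}-1-|u|).$$
Multiplying this by $\nu(u)$ gives $K(u)$. ∎

Cut the buffer process after each time at which $Z_i=0$. The resulting *cycles* are independent and identically distributed. Let $Y_j$ be the total overflow in cycle $j$. Clearly $V(u,b)\le Y_1+\cdots+Y_n$.

**Lemma A.6.** *For $u\neq0$ and $y\ge0$,*
$$\pi_u(b+y)-e^{-2b}\le\mathbb P(Y_1>y)\le\pi_u(b+y).$$
*If $b=\Theta(\log n)$, there are deterministic $J_\pm=(1+o(1))n/\mathbb E\tau$ such that, with probability $1-O(n^{-1/3})$, the first $J_-$ cycles end by time $n$ and the first $J_+$ cycles cover $[n]$. On this event,*
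$$\sum_{j\le J_-}Y_j\le V(u,b)\le\sum_{j\le J_+}Y_j .$$
*The estimates are uniform on compact subsets of $\mathbb R\setminus\{0\}$.*

*Proof.* The first cycle ends at a time $\tau'\le\tau$, and $Y_1=\max(\max_{m\le\tau'}S_m-b,0)$. This gives the upper bound.

If $Y_1=0$, then $\tau'=\tau$. Suppose that the walk exceeds $b+y$ before $\tau$ although $Y_1\le y$. Then $Y_1>0$ and $S_{\tau'}\le Y_1\le y$, so the walk must rise by more than $b$ after $\tau'$. By (2) and the strong Markov property, this has probability at most $e^{-2b}$.

By (1), $\mathbb P(\tau>m)\le\cosh(u/2)^{-m}$. So $\mathbb E\tau^2$ is bounded on compact sets, and Cauchy–Schwarz gives $\mathbb E\tau'=\mathbb E\tau+o(1)$. Take $J_\pm=\lfloor n/\mathbb E\tau'\pm n^{2/3}\rfloor$ and apply Chebyshev's inequality. ∎

## Appendix B: Proof of Proposition 3.1

We prove a quantitative version, which we will also need later.

**Lemma B.1.** *Let $\delta=\min(\gamma,1)/20$. Whp every triple $(L,\alpha,\beta)$ with $G\ge0$ and $N\ge1$ satisfies*
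$$a\ge n^{\delta-1/2},\qquad|v|\le n^{-\delta}\min(a,1),\qquad s(\{i:\ell_i\ne h\})\le n^{1-\delta}.$$

*Proof.* Let $A_j=\{i:\ell_i=j\}$. These sets have at most $2N+1$ runs in total. For every $w$ and $A$,
$$X_w(A)=2X_{w/2}(A)-(e^{w/2}-1)^2s(A)\le2V(w/2,c/8)+\tfrac c4r(A)-\tfrac17\langle w\rangle s(A).$$
Sum this over the levels. Using $G\ge0$, $N\ge1$ and Lemma A.3(1), we obtain
$$\frac c4+\frac17\sum_j\langle w_j\rangle s(A_j)\le Cn^{1-\gamma/9}(\langle v\rangle+\langle a\rangle)+Cx .$$
On $\mathcal E$, the sum on the left is at least $n\langle v\rangle/2$. The terms involving $\langle v\rangle$ and $x$ can therefore be absorbed into the left side, which leaves
$$c+\sum_j\langle w_j\rangle s(A_j)\le Cn^{1-\gamma/9}\langle a\rangle .$$
The term $c$ gives the first claim, and the lower bound $n\langle v\rangle/2$ gives the second. The third follows because $|w_j|\ge a/2$ for $j\ne h$. ∎

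*Proof of Proposition 3.1.* Every solution has $G\ge G_0\ge0$. If $N\ge1$, apply Lemma B.1. If $N=0$, then $\beta=1/\mu\to1$ and all time is spent on level 0. ∎

## Appendix C: Proof of Proposition 3.2

*Proof.* Adding the two functions gives
$$K_2(\alpha)=\frac{(\alpha-1-a)(\alpha-1)^2}{\alpha^2(a\alpha-\alpha+1)}.$$
Logarithmic differentiation shows that the derivatives of $K_1$ and $K_2$ have the signs of
$$P_1(a)=-e^{2a}+(2a^2-a+2)e^a+a-1,$$
$$P_2(a)=-e^{3a}+(a+1)^2e^{2a}+(1-3a^2)e^a-2a-1 .$$
In both, the coefficient of $a^m/m!$ vanishes for $m\le1$. For $m\ge2$, the coefficients are
$$2m^2-3m+2-2^m\qquad\text{and}\qquad2^{m-2}(m^2+3m+4)-3^m-3m(m-1)+1 .$$
The first sequence is $0,3,6,5$ for $m=2,\ldots,5$ and negative afterwards. The second is $0,0,12,50,110,56$ for $m=2,\ldots,7$ and negative afterwards. Hence $P_1(a)/a^{11/2}$ and $P_2(a)/a^{15/2}$ decrease strictly from $+\infty$ to $-\infty$. This proves the claims about the maximizers.

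The inequality $K_-<K_+$ is equivalent to $e^{-a}-1+a<e^a-1-a$. The last claim follows from $K_-\le(\alpha-1)/\alpha^2$. ∎

## Appendix D: Proof of Proposition 4.1

We need three lemmas. The first splits the problem into binary *layers*. For $i\ge1$, define $H_{\pm i}=X_{v\pm ia}-X_{v\pm(i-1)a}$ and
$$W_i=\max_A\big(H_i(A)-c\,r(A)\big),\qquad W_{-i}=\max_A\big(H_{-i}(A)-c\,r([n]\setminus A)\big).$$

**Lemma D.1.** *Fix $\alpha$ and $\beta$. Let $h$ be any level, and let $v=w_h$. Then*
$$\max_LG=X_v([n])+\sum_{i=1}^{k-h}W_i+\sum_{i=1}^hW_{-i}.$$
*The gain of a particular $L$ is obtained by using $A=\{\ell\ge h+i\}$ in layer $i$ and $A=\{\ell\le h-i\}$ in layer $-i$.*

*Proof.* With $B_j=\{\ell\ge j\}$, we have
$$G=X_{w_0}([n])+\sum_{j=1}^k\big((X_{w_j}-X_{w_{j-1}})(B_j)-c\,r(B_j)\big).$$
Conversely, take arbitrary sets $B_1,\ldots,B_k$, and let $\ell_i$ count those that contain $i$. Then $N\le\sum_jr(B_j)$. By concavity, the increments $(X_{w_j}-X_{w_{j-1}})(\{i\})$ decrease in $j$. So the gain of this $L$ is at least the right-hand side, and the sets can be optimized separately. Replacing $B_j$ by its complement for $j\le h$ gives the stated form. ∎

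The second lemma expresses each layer through $V$. Let $F(u)=\log((e^u-1)/u)$, the cumulant generating function of the uniform distribution on $[0,1]$. It is an increasing, strictly convex bijection of $\mathbb R$, with $F'<1$ and $F'(0)=1/2$. Define $u_{\pm i}$ and $\sigma_{\pm i}$ by
$$F(u_{\pm i})=F(\pm a)+v\pm(i-1)a,\qquad\sigma_{\pm i}=u_{\pm i}/(\pm a).\tag{8}$$

**Lemma D.2.** *Assume $|v|\le n^{-\delta}\min(a,1)$. Then $\sigma_{\pm1}=1+O(n^{-\delta})$, and $\sigma_{\pm i}\ge3/2$ for $i\ge2$. Moreover, $H_j=X_{u_j}/\sigma_j$, and*
$$W_i=V(u_i,\sigma_ic)/\sigma_i,\qquad\big|W_{-i}-V(u_{-i},\sigma_{-i}c)/\sigma_{-i}\big|\le c .$$
*On the event of Lemma A.3, every $A\ne[n]$ satisfies*
$$H_{-i}(A)-c\,r([n]\setminus A)\le V(u_{-i},\sigma_{-i}c)/\sigma_{-i}+Cx-c.\tag{9}$$

*Proof.* From $F'(u)=1/(1-e^{-u})-1/u$ we get $|u|F'(u)\ge\min(|u|,1)/C$. This gives the claim on $\sigma_{\pm1}$. For $i\ge2$, the bound $F'<1$ gives $\pm u_{\pm i}\ge ia-|v|\ge3a/2$.

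The identity for $H_j$ follows from
$$X_u(A)=u\big(|A|-e^{F(u)}s(A)\big),\qquad H_{\pm i}(A)=\pm a\big(|A|-e^{F(u_{\pm i})}s(A)\big).$$
The claims on $W_{\pm i}$ follow, since the numbers of runs of a set and its complement differ by at most one.

If $A\ne[n]$, then $r([n]\setminus A)$ is one more than the number of runs of $A$ that contain neither $1$ nor $n$. Bound the at most two other runs by Lemma A.3(2). This gives (9). ∎

The third lemma is a law of large numbers with a uniform upper bound. Let $\bar K(u)=K(u)$ for $u\le U$, and $\bar K(u)=0.28$ for $u>U$.

**Lemma D.3.** *Let $\gamma<1$. For fixed $u\ne0$, we have $V(u,c)/\Delta\to K(u)$. For every $\eta>0$, whp $V(u,c)\le(\bar K(u)+\eta)\Delta$ for all $u$.*

*Proof.* By Lemmas A.5 and A.6, $J_\pm\mathbb EY_1=(K(u)+o(1))\Delta$, uniformly on compact subsets of $\mathbb R\setminus\{0\}$. By Lemma A.4, $n\mathbb EY_1\le e^u\Delta$ for $u<0$, and $n\mathbb EY_1\le0.28\Delta$ for $u\ge U-1$.

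We always have $\mathbb EY_1^2\le2e^{-c}$. So each of the corresponding sums of the $Y_j$ deviates from its mean by more than $\eta\Delta/4$ with probability $O(1/\Delta)$, which is polynomially small in $n$. This proves the first claim.

For the second claim, Lemma A.3(1) covers a sufficiently small fixed neighborhood of $0$. At the remaining mesh points, apply the estimates above with penalty $\rho c$, using the bound $e^u\Delta$ when $e^u\le\eta/4$. A union bound and (5) finish the proof. ∎

*Proof of Proposition 4.1.* We start with a lower bound. Use Lemma D.1 with change rate $\bar\alpha$. Take $\beta=1$ if $k=1$, and $\beta=1/\bar\alpha$ if $k\ge2$. Since $W_i\ge0$ for $i\ge1$, Lemma D.3 gives
$$G^*(c)/\Delta\ge K_j(\bar\alpha)-o_P(1).\tag{10}$$
As $G_0=O_P(1)$, the solution has $N\ge1$ whp. So Lemmas B.1 and D.2 apply to it.

By Lemma A.3(1) with $b=3c/2$, the layers $\pm i$ with $i\ge2$ contribute $o(\Delta)$. For the layers $\pm1$, we have $\sigma_{\pm1}c\ge c-1/\log n$, and we apply Lemma D.3 with this penalty. Since $X_v([n])\le G_0$,
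$$G^*(c)/\Delta\le\mathbf 1\{h<k\}\,\bar K(u_1)+\mathbf 1\{h>0\}\,K(u_{-1})+o_P(1).$$

For Exp, if $u_1>U$, the right side is at most $0.28+e^{-4}+o_P(1)$, which contradicts (10). For Exp(α), we have $u_1<U$ by the choice of $U$. Since $u_{\pm1}=\pm a(1+o(1))$, it follows that
$$G^*(c)/\Delta\le\mathbf 1\{h<k\}\,K_+(\alpha)+\mathbf 1\{h>0\}\,K_-(\alpha)+o_P(1).$$

Compare this with (10), using Proposition 3.2. For $k=1$ it excludes $h=1$, and for $k\ge2$ it excludes $h\in\{0,k\}$. It then forces $\alpha\to\bar\alpha$ and $G^*(c)/\Delta\to K_j(\bar\alpha)$.

The same argument applies to the penalty $c-t$ for any fixed $t$. So (3) gives
$$tN/\Delta\le K_j(\bar\alpha)(e^t-1)+o_P(1).$$
Letting $t$ tend to $0$ from both sides proves that $N/\Delta\to K_j(\bar\alpha)$. ∎

## Appendix E: Proof of Proposition 4.2

*Proof.* Call $i$ *good* if $\bar\sigma_{-i}<\min(1/\gamma,\bar\sigma_{k-i+1})$. Both $\bar\sigma_i$ and $\bar\sigma_{-i}$ increase strictly in $i$, starting from 1. So the good indices form an initial segment that contains $1$ but not $k$.

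Define $W_j$ for all $1\le|j|\le k$ using the values $a$ and $v$ of the solution. By (8) and Proposition 4.1, $\sigma_j\to\bar\sigma_j$, and $u_j$ tends to a nonzero constant $\bar u_j$. For every $\eta>0$, Lemma A.3(1) gives whp
$$V(u_j,\sigma_jc)\le n^{1-\gamma\bar\sigma_j+\eta}+Cx .$$
If $\gamma\bar\sigma_j<1$, then whp also $V(u_j,\sigma_jc)\ge n^{1-\gamma\bar\sigma_j-\eta}$. Indeed, for a small fixed $\eta'>0$, inequality (4) gives whp
$$V(u_j,\sigma_jc)\ge\tfrac12V\big((1+\eta')\bar u_j,\ (1+2\eta')\bar\sigma_jc\big),$$
and Lemma D.3 applies to the right side.

If $i$ is good, these bounds give $W_{-i}>W_{k-i+1}$ whp. If $i$ is not good, the reverse strict inequality holds whp. There are two cases.

- If $\gamma\bar\sigma_{-i}\le1$, then $\bar\sigma_{k-i+1}<\bar\sigma_{-i}$ by assumption, and the same bounds apply.
- If $\gamma\bar\sigma_{-i}>1$, then the right side of (9) is negative, and so is $H_{-i}([n])$. Hence $W_{-i}<0\le W_{k-i+1}$.

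Recall that $0<h<k$. By Lemma D.1, replacing $\beta$ with $\beta/\alpha$ changes the best gain by $W_{-(h+1)}-W_{k-h}$. Replacing it with $\beta\alpha$ changes the best gain by $W_{k-h+1}-W_{-h}$. Neither change can be positive. So $h$ is good and $h+1$ is not, which proves the formula.

Finally, $F'<1/2$ on the negative axis, so (8) gives $\bar\sigma_{-2}>3$. If $k=2$ or $\gamma\ge1/3$, there are therefore no ties, and only $i=1$ is good. ∎

## Appendix F: Proof of Proposition 5.1

**Lemma F.1.** *Let $c\ge\log n-O(1)$. Whp every triple with $G\ge0$ and $N\ge1$ has $h=0$, uses no level above $1$, and satisfies $G\le Cx$. If $\gamma>1$, whp there is no such triple.*

*Proof.* Split $G$ as in Lemma D.1, and apply Lemmas A.3, B.1 and D.2. The term $X_v([n])$ is at most $Cx$. A layer $i\ge1$ contributes at most $V(u_i,c-1)/\sigma_i\le Cx$.

A layer $-i$ has $A\ne[n]$, because level $h$ is used. By (9), it contributes at most $Cx-c$. Since $G\ge0$, there can be no such layer, and so $h=0$.

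A layer $i\ge1$ with set $A$ also contributes at most
$$V(u_i,\log n)/\sigma_i-(c-\sigma_i^{-1}\log n)\,r(A).$$
For nonempty $A$, this is $-\Omega(\log n)$ if $i\ge2$ or $\gamma>1$. Since $G\ge0$, all such layers are empty. ∎

*Proof of Proposition 5.1.* Every solution has $G\ge0$, so Lemma F.1 gives $N=0$ whp. ∎

## Appendix G: Proof of Proposition 5.2

*Proof.* Fix $t\ne0$. Let $N_t$ be the number of cycles that overflow by time $n$ in the buffer with $u=a$ and $b=\log n+t$. By Lemmas A.5 and A.6, $N_t$ converges in distribution to $\mathrm{Poisson}(K(a)e^{-t})$.

From each overflowing cycle, take the interval from its start to its last overflow up to time $n$. The union $B_t$ of these intervals has $N_t$ runs. By Lemma A.1, it attains $V(a,c+t)$.

Now consider a solution. Whp $h=0$, $|v|\le n^{-\delta}\min(a,1)$, and $L$ is the indicator of a set $B$. For $N\ge1$ this follows from Lemmas B.1 and F.1, and for $N=0$ from $\beta=1/\mu$. By Lemma D.1, $B$ attains $W_1$.

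Every run $I$ of $B$ has $H_1(I)\ge0$, and every run $I$ of $B_t$ has $X_a(I)\ge0$. In both cases, Lemma A.3(3) gives $|I|=O(\log n)$, and hence $s(I)=O(\log n)$. Therefore
$$|H_1(I)-X_a(I)|=|e^v-1|(\alpha-1)s(I)\le\varepsilon_n:=Cn^{-\delta}\log n .$$
Adding the optimality inequalities for $B$ and $B_t$ gives
$$t(N-N_t)\ge-\varepsilon_n(N+N_t).$$
The counts are integers and $N_t=O_P(1)$. So for each $t>0$, whp $N_t\le N\le N_{-t}$. Letting $t\to0$ completes the proof. ∎

## Appendix H: Proof of Proposition 5.3

Let $c=\log n-t$ with $t$ fixed, so that $\Delta=e^t$. Write $a_1=\log\alpha_1$ and $K^*=K(a_1)$. Note that $e^x=\sqrt{\log n}$.

We first show that many values near $a_1$ act as separate attempts. Let
$$R=\lfloor e^x/x^2\rfloor,\qquad\mathcal G=\{a_1+ixe^{-x}:0\le i<R\}.$$
All points of $\mathcal G$ are within $1/x$ of $a_1$.

**Lemma H.1.** *Let $\log n-O(1)\le b\le2\log n$ and $y\ge0$ be deterministic. If $R\min_{u\in\mathcal G}\mathbb P(V(u,b)>y)\to\infty$, then whp $\max_{u\in\mathcal G}V(u,b)>y$.*

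*Proof.* Split $[n]$ into consecutive blocks of length $\lceil\sqrt n\rceil$, the last possibly shorter. A *hit* is a pair of $u\in\mathcal G$ and an interval $I$ with $X_u(I)>b$. By (1), a given pair is a hit with probability at most $\min(e^{-b},\cosh(u/2)^{-|I|})$.

Union bounds show that, except with probability $n^{-1/2}e^{O(x)}$, all hits have length at most $C\log n$, no hit crosses a block boundary, and no block contains two hits with disjoint intervals.

Consider two hits $(u,I)$ and $(u',I')$ with $u\ne u'$ and overlapping intervals. Necessarily $|I|>b/u$. Apply Markov's inequality and (1) to $(X_u(I)+X_{u'}(I'))/2$. Since $|u-u'|\le u$, the probability of both hits is at most
$$e^{-b}\cosh((u-u')/2)^{-|I|}\le Cn^{-1}e^{-x^2/C}.$$
There are $ne^{O(x)}$ such pairs with lengths at most $C\log n$. So, except with probability $o(1/R)$, every hit lies inside a block, and all hits in a block have the same $u$.

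Let $V_{p,u}$ be the value of $V(u,b)$ computed within block $p$. Let $V'_{p,u}=V_{p,u}$ if $V_{p,u'}=0$ for all $u'\ne u$ in $\mathcal G$, and $V'_{p,u}=0$ otherwise. Put $V'_u=\sum_pV'_{p,u}$. Then $V'_u\le V(u,b)$, with equality except with probability $o(1/R)$.

For each $p$, the nonnegative vector $(V'_{p,u})_u$ has at most one nonzero entry. Take two increasing functions of disjoint sets of its coordinates, normalized to vanish at $0$. They are nonnegative and their product is zero, so their covariance is at most zero. The vector is therefore negatively associated, as in the zero-one lemma of [2]. Negative association is preserved by independent unions and by sums over disjoint sets of coordinates, and it bounds the joint distribution function by the product of the marginals [6]. Hence
$$\mathbb P\big(\max_uV'_u\le y\big)\le\prod_u\mathbb P(V'_u\le y)\le\exp\Big(-\sum_u\mathbb P(V(u,b)>y)+o(1)\Big)\to0 .\qquad∎$$

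This yields a lower bound for the gain.

**Lemma H.2.** *For fixed $0<K'<K^*$, whp $G^*(c)>x+2\sqrt{K'\Delta x}$.*

*Proof.* Let $y=x+2\sqrt{K'\Delta x}$ and $u\in\mathcal G$. By Lemmas A.5 and A.6, there is $p$ with $J_-p=K^*\Delta+o(1)$ such that $\mathbb P(Y_1>z)\ge pe^{-z}$ for $0\le z\le2y$. So $Y_1$ stochastically dominates a variable that is zero with probability $1-p$, and otherwise a standard exponential capped at $2y$.

Let $m=\lfloor\sqrt{K^*\Delta x}\rfloor$. A sum of $m+1$ standard exponentials exceeds $y$ with probability at least $e^{-y}y^m/m!$. By Stirling's formula, uniformly in $u\in\mathcal G$,
$$\mathbb P(V(u,c)>y)\ge\mathbb P\big(\mathrm{Bin}(J_-,p)=m+1\big)\frac{e^{-y}y^m}{m!}-O(n^{-1/3})=e^{-y+2m+o(m)} .$$
Multiplied by $R$, this tends to infinity. Now apply Lemma H.1, and note that $G^*(c)\ge V(u,c)$ for every $u>0$. ∎

For the upper bound, we replace the supremum over $u$ by an integral with the weight
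$$\omega(u)=\sqrt x\,e^x\,(u^{-1/2}+u^{-1}).$$

**Lemma H.3.** *Fix a Borel set $\mathcal U\subseteq(0,\infty)$ and constants $C_0$ and $K'>\max(0.28,\sup_{\mathcal U}K)$. Let $y=x+2\sqrt{K'\Delta x}$. Then*
$$\int_{\mathcal U\cap[n^{-1/2},\,C_0\log n]}\omega(u)\,\mathbf 1\{V(u,c)\ge y\}\,du\to0 .$$

*Proof.* Choose $K''$ strictly between $\max(0.28,\sup_{\mathcal U}K)$ and $K'$. Set $\kappa=\sqrt{K'\Delta/x}$ and $\theta=1-\kappa$. Then
$$Q:=\exp\big(x-\theta y+K''\Delta/\kappa\big)=\exp\big(-(1-K''/K')\sqrt{K'\Delta x}+O(1)\big),$$
so $xQ\to0$. We show that the expectation of the integral on $\mathcal E$ is $O(xQ)+o(1)$. Write $V=V(u,c)$. There are three ranges.

*Case (i): $u\le1/3$.* Let $\zeta(u)=\Delta(2u^2+3n^{-1}\log n)/\kappa$, which is at most $K''\Delta/\kappa$. Apply Markov's inequality to $e^{(\theta-\varepsilon)V}-1$ and use Lemma A.2. This gives
$$\mathbb P(V\ge y,\ \mathcal E)\le Ce^{-\theta y}\big(\zeta e^\zeta+n^{-1/3}\big).$$
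Since $\int_{n^{-1/2}}^{1/3}\zeta(u)u^{-1}du\le C/\kappa$, this range contributes $O(xQ)+o(1)$.

*Case (ii): $1/3\le u\le U$.* By Lemmas A.5 and A.6,
$$J_+(\mathbb Ee^{\theta Y_1}-1)\le J_+\int_0^\infty e^{\theta z}\pi_u(c+z)\,dz\le K''\Delta/\kappa .$$
So $\mathbb P(V\ge y)\le e^{-x}Q+O(n^{-1/3})$. This range contributes $O(\sqrt x\,Q)+o(1)$.

*Case (iii): $u\ge U$.* Let $\zeta(u)=\Delta\int_0^\infty e^{-\kappa z}f_u(c+z)\,dz$. From $V\le Y_1+\cdots+Y_n$ we get $\mathbb Ee^{\theta V}\le e^\zeta$. Hence $\mathbb P(V\ge y)\le Ce^{-\theta y}\zeta e^\zeta$. Summing Lemma A.4(4) over dyadic ranges gives
$$\int_M^{C_0\log n}\zeta(u)u^{-1/2}du\le CM^{-1/2}/\kappa\qquad(U\le M\le C_0\log n).$$
For $u\le c$, Lemma A.4(3) gives $\zeta\le0.28\Delta/\kappa$. Taking $M=U$, these values contribute $O(xQ)$. For $u>c$, use $\zeta\le\Delta/\kappa=O(\sqrt x)$ and take $M=c$. Since $e^xc^{-1/2}=O(1)$, these values contribute at most $\exp(-x+O(\sqrt x))$. ∎

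*Proof of Proposition 5.3.* By Lemma H.2, whp $G^*(c)>G_0$, and so $N\ge1$. By Lemma F.1, $h=0$ and $L$ is the indicator of a set $B$. Applying Lemma F.1 with penalty $c-1$ and using (3) gives $N\le Cx$.

Let $w=v+a$. By Lemmas B.1 and D.2, both $w$ and $u_1$ equal $a(1+o(1))$. Every run $I$ of $B$ has $X_{u_1}(I)\ge0$, since otherwise removing it would improve the gain. Lemma A.3(3) then gives $w\le C\log n$ and
$$1\le|B|\le C_1^2\,\omega(w)^2$$
for a constant $C_1$.

Since $\alpha$ is optimal, $w$ maximizes $u\mapsto X_u(B)$. Therefore
$$X_{w+z}(B)=X_w(B)-|B|(e^z-1-z).\tag{11}$$
Also, $0\le X_{u_1}(B)\le2N\log n$ and $\sigma_1=1+O(n^{-\delta})$. Hence
$$G^*(c)=X_v([n])+X_{u_1}(B)/\sigma_1-cN\le G_0+X_w(B)-cN+o(1).\tag{12}$$

Consider the window $\mathcal W=[w,\ w+1/(C_1\omega(w))]$. Its length is at most 1 and is $o(w)$. It lies in $[n^{-1/2},C_0\log n]$ for a suitable $C_0$, and $\int_{\mathcal W}\omega\ge1/(2C_1)$. By (11) and (12),
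$$V(u,c)\ge G^*(c)-G_0-2\qquad\text{for all }u\in\mathcal W .$$
So for $\mathcal U$ and $K'$ as in Lemma H.3, whp
$$\mathcal W\subseteq\mathcal U\quad\text{implies}\quad G^*(c)\le x+2\sqrt{K'\Delta x}+G_0+2.\tag{13}$$

First take $\mathcal U=(0,\infty)$. Since $K^*>0.28$, any $K'>K^*$ is allowed. Together with Lemma H.2, this gives
$$G^*(\log n-t)=x+\big(2\sqrt{K^*e^t}+o_P(1)\big)\sqrt x.\tag{14}$$
At $t=0$, this is the claim on the score.

Next take $\mathcal U=\{u>0:|u-a_1|\ge\eta\}$. By Proposition 3.2, we can now choose $K'<K^*$. Then (13) and (14) show that whp $\mathcal W\not\subseteq\mathcal U$. As $\eta>0$ is arbitrary, $a\to a_1$.

Finally, let $N$ refer to the penalty $\log n$. By (3) and (14),
$$tN/\sqrt x\le2\sqrt{K^*}\,(e^{t/2}-1)+o_P(1).$$
Letting $t$ tend to $0$ from both sides gives $N/\sqrt x\to\sqrt{K^*}$. ∎

## Appendix I: Proof of Proposition 5.4

*Proof.* The penalty is $c=\log n+2\xi x$.

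Let $\xi>1/2$. If the solution has $N\ge1$, then (3) gives $G^*(\log n)\ge2\xi x$. By (14), the probability of this tends to zero.

Let $\xi<1/2$. Choose $\xi'$ with $\max(\xi,0)<\xi'<1/2$, and put $b=\log n+2\xi'x$. By Lemmas A.5 and A.6, $\mathbb P(V(u,b)>0)\ge e^{-2\xi'x}/C$ for all $u\in\mathcal G$. So Lemma H.1 applies with $y=0$. Whp there are then $u>0$ and an interval $I$ with $X_u(I)>b$. Declaring $I$ a burst, with $\beta=1$ and $\alpha=e^u$, gains more than $2(\xi'-\xi)x$. This exceeds $G_0$ whp, so $N\ge1$. ∎
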